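# A Short Proof of the 5-Approximation for the Stochastic Fault-Tolerant Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the theorem of Wu, Xu and Shu that the two-stage stochastic fault-tolerant facility location problem has a deterministic polynomial-time 5-approximation algorithm. The model is theirs: distances are metric, scenarios are listed explicitly, each client has an arbitrary requirement and non-increasing weights, and openings of one site at the two stages count as two facilities. Our algorithm groups the facilities greedily without modifying the optimal fractional solution. Feasibility and the assignment cost both follow from one inequality on the number of open facilities in a ball.

**Keywords** Stochastic facility location · Fault tolerance · Approximation algorithm · LP rounding

**Mathematics Subject Classification (2010)** 90C27 · 68W25

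## 1 Introduction

The metric facility location problem (FLP) is a standard testing ground for LP rounding. Shmoys, Tardos and Aardal [14] obtained the first constant ratio, 3.16, and a long series of improvements led to the ratio 1.488 of Li [12]. A recent preprint of Hajiaghayi, Mahdian and Mirrokni [9], building on work of OpenAI on the $k$-median problem, attains the hardness threshold $1.463\ldots$ of Guha and Khuller [6].

In the fault-tolerant FLP, introduced by Jain and Vazirani [10], a client needs several distinct facilities and pays a weighted sum of its distances to them. Guha, Meyerson and Munagala [7] achieved the ratio 2.408 for non-increasing weights. For uniform weights, Swamy and Shmoys [15] achieved 2.076, and Byrka, Srinivasan and Swamy [3] achieved 1.7245. In the stochastic FLP, facilities can be bought either before or after a random scenario is revealed. Ravi and Sinha [13] gave an 8-approximation for it; see [2] for later developments.

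Wu, Xu and Shu [16] combined the two models into the stochastic fault-tolerant facility location problem (SFTFLP) and gave a 5-approximation algorithm. They rearrange the fractional assignment, filter it, scale it, and verify that it is still feasible. They then form clusters, splitting facilities and rerouting the remaining copies of the affected clients after each cluster. Ji, Xu, Du and Wang [11] later obtained the ratios 5 and 3.8617, also by LP rounding. (We quote [11] from memory and have not been able to compare its proofs with ours.)

In this paper we prove the theorem of [16], in the same model and against the same LP, with an algorithm that needs no rearranging, filtering, scaling, splitting or rerouting. A cluster is simply a minimal set of facilities of total fractional opening at least $1/5$. Minimality keeps that total at most $1$, so a ball with a large fractional opening must meet many clusters. This count replaces all the bookkeeping of assignments. The clustering does not even look at the assignment variables, the requirements or the weights.

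Several ingredients come from earlier work. Opening the cheapest facility of a cluster and reaching it in three hops is from [14]. Using a stage that carries half of the fractional opening is from [13]. The observation that a cluster removes at most one unit from a client's neighborhood underlies the rounding of [7] and the bundles of Yan and Chrobak [17]; it is explicit in Hajiaghayi et al. [8, Lemma 1]. Growing all balls together and removing a fixed quota resembles the capture algorithms of proportional clustering [1, 4]. Our contribution is to use minimal sets of unsplit facilities and to derive the guarantee from the resulting ball inequality, Lemma 4.2. The proof uses no outside result except that linear programs can be solved in polynomial time.

Section 2 states the problem and its relaxation. Section 3 gives the algorithm and Section 4 its analysis. Section 5 contains two remarks, on the ratio and on the model.

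## 2 The 2-Stage Stochastic Fault-Tolerant Facility Location Problem

The input consists of a set $F$ of sites and a list of scenarios $s=1,\dots,S$, with probabilities $p_s$ and client sets $D_s$. Sites and clients lie in a metric space with distance $c$. Opening site $i$ costs $f_i^0\ge0$ at the first stage and $f_i^s\ge0$ in scenario $s$. Put $p_0=1$.

As in [16], the objects to be opened are the pairs in $\mathcal F=F\times\{0,1,\dots,S\}$. We call $v=(i,t)$ a *facility*. It is located at $i$ and has cost $f_v=p_tf_i^t$. We regard the sets $D_s$ as disjoint, so that each client $j$ has a single scenario $s(j)$. The facilities available to $j$ are
$$A_j=F\times\{0,s(j)\}.$$
Client $j$ has an integer requirement $r_j$ with $1\le r_j\le|A_j|$, and weights $w_j^1\ge\dots\ge w_j^{r_j}\ge0$. We absorb the factor $p_{s(j)}$ into these weights.

A solution is a set $O\subseteq\mathcal F$ with $|O\cap A_j|\ge r_j$ for all $j$. Let $d_j^1\le\dots\le d_j^{r_j}$ be the distances from $j$ to its $r_j$ nearest facilities in $O\cap A_j$. The goal is to minimize the expected total cost
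$$\sum_{v\in O}f_v+\sum_j\sum_{k=1}^{r_j}w_j^kd_j^k .$$

Let $y_v$ indicate that $v$ is open, and let $x_{vj}^k$ indicate that $v$ is the $k$th facility of $j$. Relaxing integrality gives the linear program of [16], in which we omit the variables of forbidden assignments:
$$
\begin{aligned}
\text{(LP)}\qquad\min\quad&\sum_{v\in\mathcal F}f_vy_v+\sum_j\sum_{k=1}^{r_j}w_j^k\sum_{v\in A_j}c_{vj}x_{vj}^k\\
\text{s.t.}\quad&\sum_{v\in A_j}x_{vj}^k\ge1&&\forall j,\ 1\le k\le r_j,\\
&\sum_{k=1}^{r_j}x_{vj}^k\le y_v&&\forall j,\ v\in A_j,\\
&x\ge0,\qquad 0\le y\le1.
\end{aligned}
$$
For an optimal solution $(x,y)$, write
$$C_j^k=\sum_{v\in A_j}c_{vj}x_{vj}^k,\qquad F^*=\sum_vf_vy_v,\qquad C^*=\sum_j\sum_kw_j^kC_j^k.$$
Every solution of the SFTFLP gives a feasible point of (LP) of the same cost, so $F^*+C^*\le\mathrm{OPT}$.

## 3 The Algorithm

The *mass* of a set $K\subseteq\mathcal F$ is $y(K)=\sum_{v\in K}y_v$. For a client $j$ and a radius $\rho\ge0$, put
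$$B_j^t(\rho)=\{(i,t):c_{ij}\le\rho\},\qquad B_j(\rho)=B_j^0(\rho)\cup B_j^{s(j)}(\rho).$$
Thus the ball $B_j(\rho)$ consists of the facilities available to $j$ within distance $\rho$.

**Algorithm 3.1**

**Step 1.** *Solving the relaxation.* Compute an optimal solution $(x,y)$ of (LP).

**Step 2.** *Clustering.* Set $U:=\mathcal F$. Let $\rho$ run through the site–client distances in increasing order, and do the following for each value.

> While $y(U\cap B_j^t(\rho))\ge\frac15$ for some client $j$ and some $t\in\{0,s(j)\}$, choose an inclusion-minimal set $K\subseteq U\cap B_j^t(\rho)$ with $y(K)\ge\frac15$. Call $K$ a *cluster* and set $U:=U\setminus K$.

**Step 3.** *Rounding.* Open one cheapest facility in each cluster, and let $O$ be the set of opened facilities. Assign each client $j$ to its $r_j$ nearest facilities in $O\cap A_j$.

The clusters are nonempty and disjoint, so there are at most $|\mathcal F|$ of them. A minimal set is found by deleting elements for as long as the mass stays at least $\frac15$. Hence the algorithm runs in polynomial time.

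## 4 Analysis

We first bound the opening cost. We then prove the ball inequality, which shows that Step 3 is well defined and also bounds the assignment cost.

**Lemma 4.1** *Every cluster has mass at most $1$, and $\sum_{v\in O}f_v\le5F^*$.*

*Proof* A cluster with one element has mass at most $1$ because $y\le1$. Any other cluster is the union of two proper subsets, and by minimality each of them has mass less than $\frac15$.

The cheapest facility of a cluster $K$ costs at most $\sum_{v\in K}f_vy_v/y(K)\le5\sum_{v\in K}f_vy_v$. Summing over the disjoint clusters gives the second claim. $\square$

**Lemma 4.2** *For every client $j$ and every $\rho\ge0$,*
$$|O\cap B_j(3\rho)|>y(B_j(\rho))-\tfrac25 .$$
*In particular, $O$ is feasible.*

*Proof* Consider Step 2 at the moment when exactly the radii not exceeding $\rho$ have been processed. Both $U\cap B_j^0(\rho)$ and $U\cap B_j^{s(j)}(\rho)$ now have mass less than $\frac15$. The rest of $B_j(\rho)$ is covered by the clusters formed so far, each of mass at most $1$. Hence more than $y(B_j(\rho))-\frac25$ of these clusters meet $B_j(\rho)$.

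Let $K$ be such a cluster, let $v$ be its open facility, and take $v'\in K\cap B_j(\rho)$. By construction, $K\subseteq B_{j'}^t(\rho)$ for some $j'$ and $t$. Since $v'\in A_j$, we have $t\in\{0,s(j)\}$, and so $v\in A_j$. Moreover,
$$c_{vj}\le c_{vj'}+c_{v'j'}+c_{v'j}\le3\rho .$$
Thus each of these disjoint clusters contains a member of $O\cap B_j(3\rho)$, which proves the inequality.

For large $\rho$, both balls equal $A_j$, and the constraints of (LP) give $y(A_j)\ge r_j$. So the integer $|O\cap A_j|$ exceeds $r_j-\frac25$ and is therefore at least $r_j$. $\square$

**Lemma 4.3** *For every client $j$ and every $k\le r_j$,*
$$\sum_{l=1}^kd_j^l\le5\sum_{l=1}^kC_j^l .$$

*Proof* For $\rho\ge0$, define
$$q(\rho)=\bigl|\{l\le k:d_j^l>3\rho\}\bigr|,\qquad u(\rho)=\sum_{l=1}^k\ \sum_{v\in A_j:\,c_{vj}>\rho}x_{vj}^l .$$
The constraints of (LP) give $u(\rho)\ge k-y(B_j(\rho))$. If $q(\rho)\ge1$, then $B_j(3\rho)$ contains exactly $k-q(\rho)$ open facilities. In that case Lemma 4.2 yields
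$$u(\rho)\ \ge\ k-y(B_j(\rho))\ >\ q(\rho)-\tfrac25\ \ge\ \tfrac35\,q(\rho).$$
Hence $q(\rho)\le\frac53u(\rho)$ for all $\rho\ge0$, and
$$\sum_{l=1}^kd_j^l=3\int_0^\infty q(\rho)\,d\rho\le5\int_0^\infty u(\rho)\,d\rho=5\sum_{l=1}^kC_j^l .\qquad\square$$

**Theorem 4.4** *For the SFTFLP as defined in Section 2, Algorithm 3.1 is a deterministic polynomial-time algorithm that returns a feasible solution of cost at most $5(F^*+C^*)\le5\,\mathrm{OPT}$.*

*Proof* The running time was established in Section 3, and feasibility in Lemma 4.2. Put $w_j^{r_j+1}=0$. Multiply the inequality of Lemma 4.3 by $w_j^k-w_j^{k+1}\ge0$ and sum over $k=1,\dots,r_j$. The coefficients telescope, giving
$$\sum_{l=1}^{r_j}w_j^ld_j^l\le5\sum_{l=1}^{r_j}w_j^lC_j^l .$$
So the total assignment cost is at most $5C^*$. By Lemma 4.1, the opening cost is at most $5F^*$. $\square$

## 5 Concluding Remarks

We have derived the 5-approximation for the SFTFLP from one greedy clustering and one inequality on balls. The following two remarks are not needed for that proof.

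**Remark 5.1** (The ratio 3.8617). Varying the threshold, in the manner of [14], recovers the ratio of [11]. Replace $\frac15$ by $\alpha/2$ in Step 2, where $0<\alpha\le1$. The proofs of Lemmas 4.1 and 4.2 then give an opening cost of at most $2F^*/\alpha$, the inequality
$$|O\cap B_j(3\rho)|>y(B_j(\rho))-\alpha,\tag{5.1}$$
and feasibility. Let $P$ consist of $1$ and the nonzero fractional parts of the polynomially many numbers $y(B_j(\rho))$. Run the algorithm for every $\alpha\in P$ and keep the cheapest solution.

To bound its cost, let $a=e^{-3/2}$, draw $\beta$ uniformly from $[a,1]$, and let $\alpha$ be the least element of $P$ with $\alpha\ge\beta$. The expected opening cost is at most $\mathbb E[2/\beta]\,F^*=3F^*/(1-a)$.

The left side of (5.1) is an integer and $P\cap[\beta,\alpha)=\emptyset$, so (5.1) remains true with $\beta$ in place of $\alpha$. The proof of Lemma 4.3 then gives $q(\rho)<u(\rho)+\beta$, that is, $q(\rho)\le\lceil u(\rho)+\beta\rceil-1$. As a function of $\beta\in(0,1]$, this last expression is nonnegative and has integral $u(\rho)$. Therefore $\mathbb E[q(\rho)]\le u(\rho)/(1-a)$. Integrating over $\rho$ and summing as in Theorem 4.4 bounds the expected assignment cost by $3C^*/(1-a)$. Some $\alpha\in P$ thus achieves the ratio $3/(1-e^{-3/2})<3.8617$.

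**Remark 5.2** (Distinct facilities). Following the integer program of [16], we count $(i,0)$ and $(i,s)$ as distinct facilities. If each client instead required $r_j$ distinct *sites*, no constant ratio would be possible unless $P=NP$.

To see this, take a hitting set instance, given by nonempty sets $H_1,\dots,H_S\subseteq F$. Put $p_s=1/S$ and $f_i^0=1$. Put $f_i^s=S$ for $i\in H_s$, and $f_i^s=0$ otherwise. Give scenario $s$ one client, with zero weights and requirement $|F\setminus H_s|+1$. Every facility then has cost $0$ or $1$, and we may assume that the free ones are open. The client of scenario $s$ is satisfied exactly when some site of $H_s$ is opened at the first stage or in scenario $s$.

A hitting set opened at the first stage therefore gives a solution whose cost is its size. Conversely, the sites at which a solution pays form a hitting set of size at most its cost. Hitting set is equivalent to set cover, which is NP-hard to approximate within any constant factor [5].
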